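# Open-pit scheduling with noisy profits: a logarithmic gap and an exact algorithm for mines of bounded depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-pit production scheduling is a strongly NP-hard integer program, yet its LP relaxation has been observed to be very tight. We prove that, in mines of bounded depth, independent Gaussian noise of any fixed positive variance on the block profits makes the relaxation tight and the integer program tractable. The unperturbed profits are arbitrary bounded numbers. The numbers of periods, destinations and side constraints are fixed, as is a positive discount rate. The side constraints have bounded integer coefficients and can be met with slack proportional to the number $n$ of columns of the mine.

With high probability, every optimal vertex of the relaxation is integral on all but $O(\log n)$ blocks, and the additive integrality gap is $O(\log n)$. Moreover, an exactly optimal schedule can be found with one LP solve, two maximum closure computations and $O(n^{1+\rho})$ further operations, for any fixed $\rho>0$. With one destination and tonnages bounded above and below, consecutive nested pits differ by $O(\log n)$ blocks. Without noise, the same class of instances is NP-hard. The results are asymptotic, and their constants are very large.

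**Keywords:** open pit mining, integer programming, smoothed analysis, maximum closure.

## 1 Introduction

A block model describes a deposit as a finite set of blocks. Each block has an estimated profit and a list of overlying blocks that must be removed before it. A production schedule assigns a period and a destination to every block that is mined. Planners approach such a schedule through three computations, and each leaves a question open.

1. *Computing nested pits.* Charging a price $\lambda$ per ton and solving a maximum closure problem gives a family of pits that grow as $\lambda$ decreases (Lerchs and Grossmann [18]). Two consecutive pits may differ by most of the mine. This is the *gapping problem*, reviewed by Meagher et al. [19]. When does it occur?

2. *Bounding the net present value.* The integer programming model goes back to Johnson [17]. Chicoisne, Espinoza, Goycoolea, Moreno and Rubio [8] showed that, with one destination and one resource, its LP relaxation is solved by interpolating between nested pits. Bienstock and Zuckerberg [6] treat the general relaxation. The computations in [8] owe their success mainly to the tightness of this bound. What makes it tight?

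3. *Finding a schedule.* Rounding and local search come within a few percent of the bound [8]. However, even the one-period problem is strongly NP-hard (Johnson and Niemi [16]). Can the remaining gap be closed efficiently?

Block profits are interpolated from samples and carry errors, so it is natural to ask whether the difficult instances survive a small random error. We show that, when the depth is bounded, they do not. We allow several side constraints and several destinations, two extensions proposed at the end of [8].

Let $\mathcal B$ be the set of blocks, and let $(a,b)\in\mathcal A$ mean that $a$ must be extracted no later than $b$. There are $T$ periods, $k$ destinations and $m$ side constraints. The discount factor is $\beta=1/(1+\alpha)$, with $\alpha>0$. The variable $x^d_{b,t}$ equals one if block $b$ is extracted in period $t$ and sent to destination $d$. We study the problem

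$$
\begin{aligned}
OPT=\max\ &\sum_{b,t,d}\beta^t p_b^d\,x^d_{b,t}\\
\text{s.t. }&\sum_{t,d}x^d_{b,t}\le 1 &&\forall b\in\mathcal B,\\
&\sum_{t'\le t}\sum_d x^d_{b,t'}\le\sum_{t'\le t}\sum_d x^d_{a,t'}&&\forall (a,b)\in\mathcal A,\ \forall t,\\
&\sum_{b,t,d}q^d_{r,b,t}\,x^d_{b,t}\le c_r&&\forall r=1,\dots,m,\\
&x^d_{b,t}\in\{0,1\}.
\end{aligned}\tag{1}
$$

The side constraints may express capacities, minimum production levels or blending requirements. The C-PIT formulation of [8] is the case of one destination and capacity constraints only. We write $LP$ for the value of the relaxation of (1). Fix an integer $H$ and a number $\sigma>0$, and assume the following.

- **(A1) Bounded depth.** The blocks lie in the $n$ columns of a square *plan* in $\mathbb Z^2$, with at most $H$ blocks per column. Precedence arcs join equal or neighboring columns, diagonals included. They form no cycle, and every precedence chain has at most $H$ blocks.
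- **(A2) Noise.** We have $p_b^d=\bar p_b^d+\sigma\xi_b^d$, where the $\bar p_b^d\in[-1,1]$ are arbitrary and the $\xi_b^d$ are independent standard normal variables.
- **(A3) Side constraints.** The $q^d_{r,b,t}$ are integers in $[-H,H]$. Some point of the relaxation satisfies every side constraint with slack at least $n/H$.

A regular block model with a bounded number of benches and a slope pattern of bounded reach satisfies (A1) once nearby columns are grouped. For capacities $c_r\ge n/H$, the empty schedule provides the slack in (A3).

*With high probability* means with probability $1-O(n^{-a})$, for any fixed $a>0$. Implicit constants depend on $H,T,k,m,\alpha,\sigma,a$ and on $\rho$ below, and on nothing else. We count arithmetic operations on real numbers.

**Theorem 1.1.** *Assume (A1)–(A3) and fix $\rho>0$. With high probability the following hold.*

*(a) In every optimal vertex of the relaxation, only $O(\log n)$ blocks have a fractional variable. Moreover, $LP-OPT=O(\log n)$.*

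*(b) For every optimal vertex, some optimal schedule agrees with it on all but $O(\log^{m+1}n)$ blocks.*

*(c) Algorithm 1 below returns an optimal schedule. It uses one solution of the relaxation, two maximum closure computations and $O(n^{1+\rho})$ further operations.*

The relaxation can be solved with polynomially many operations whatever the profits [21], so the whole algorithm is polynomial.

Now let $k=1$, and give the blocks tonnages $q_b$. For $\lambda\ge0$, call the difference between the largest and the smallest pit maximizing $\sum_b(p_b-\lambda q_b)$ a *pushback*. The nonempty pushbacks are the steps between consecutive nested pits.

**Theorem 1.2.** *Assume (A1), (A2), $k=1$ and $1\le q_b\le H$. With high probability, every pushback has $O(\log n)$ blocks.*

In particular, for any horizon and any capacities, the Critical Multiplier Algorithm of [8] then leaves only $O(\log n)$ fractional variables per period.

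Several lines of earlier work are related. Assumption (A2) is the model of smoothed analysis (Spielman and Teng [20]). Beier and Vöcking [5] showed that a binary optimization problem has smoothed complexity polynomial in its size and in $1/\sigma$ exactly when it has a randomized pseudo-polynomial algorithm. Their algorithms therefore do not apply to (1), and we keep $\sigma$ fixed. Small integrality gaps are known for random knapsack problems with few constraints (Dyer and Frieze [11]), but there the items are not linked by precedences. We know of no earlier result of either kind for mine scheduling.

The mechanism behind our theorems comes from statistical physics. A large pushback is a first-order phase transition in $\lambda$, and random fields destroy such transitions in two dimensions (Imry and Ma [15], Aizenman and Wehr [3]). Aizenman and Peled [2] proved polynomial decay of boundary influence for finite-range Ising models. Ding and Xia [10] and Aizenman, Harel and Peled [1] proved exponential decay for the nearest-neighbor model, using its planarity. For general inhomogeneous systems, Dario, Harel and Peled [9] obtained a rate that is a power of $\log\log$.

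These results do not give the estimate needed for a mine, which has hard constraints, several layers and arbitrary mean profits. We prove that estimate in Section 2.1. We borrow the surface tension identity from [2], and the idea of intersecting the undecided sets of two nearby fields from [10]. Planarity is replaced by an argument about flows of least energy.

Section 2 proves both theorems. Section 3 shows what happens without noise.

## 2 Methodology

We first show that, in a noisy closure problem, the decision on most blocks is determined by nearby data and is stable under small changes of the weights (Section 2.1). This confines the pushbacks and the fractional variables to small regions (Section 2.2), so rounding loses little (Section 2.3). A small gap in turn forces an optimal schedule to resemble the LP solution, and we find it by dynamic programming (Section 2.4).

### 2.1 Locality: The ultimate pit problem with noisy weights

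Points of $\mathbb Z^2$ are called columns. Distances are in the maximum norm, columns at distance one are adjacent, and $U[r]$ is the set of columns within distance $r$ of $U$.

An *$M$-model* is a finite acyclic digraph on a node set $V$, together with a map $\pi:V\to\mathbb Z^2$ and random weights $w$, such that:

- Each column holds at most $M$ nodes, arcs join equal or adjacent columns, and directed paths have at most $M$ nodes.
- We have $w_v=a_v+\sigma_vg_{\pi(v)}$. The $\sigma_v\in[1/M,M]$ are deterministic, and the $g_x$, $x\in\mathbb Z^2$, are independent standard normal variables. The vectors $(a_v)_{\pi(v)=x}$ are independent of each other and of $g$, and $\mathbb E\exp(a_v^2/M^2)\le2$.

A *closure* is a node set that no arc leaves. For a node set $X$ and a column set $U$, we write $X\cap U$ for the nodes of $X$ lying in $U$, and $w(X)=\sum_{v\in X}w_v$. In this section, $C$ denotes constants that depend only on $M$.

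Let $S$ be a finite set of columns. Let $F^+$ be the maximum of $w(X\cap S)$ over closures containing every node outside $S$, and let $P^+(S;w)$ be the largest maximizer. Let $F^-$ be the maximum over closures containing no node outside $S$, and let $P^-(S;w)$ be the smallest maximizer. Closures are preserved by union and intersection. The usual exchange argument therefore shows that $P^\pm$ increase with $w$ and that

$$P^-(S)\subseteq P^-(S')\subseteq P^+(S')\subseteq P^+(S)\qquad\text{for }S\subseteq S'.\tag{2}$$

Taking $S'$ to contain all nodes, we see that every maximum-weight closure lies between $P^-(S)$ and $P^+(S)$.

Put $\bar D=P^+\setminus P^-$, which contains every node outside $S$. The *undecided set* is $D=D(S;w)=\bar D\cap S$.

A square $I$ of side $\ell$ is *$\eta$-settled* if $P^+(I[7\ell];w+\eta)$ and $P^-(I[7\ell];w-\eta)$ agree on $I$. This event depends only on the weights in $I[7\ell]$.

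**Theorem 2.1.** *For every $M$ and $\delta>0$ there are $\ell$ and $\eta>0$ such that, in every $M$-model, every square of side $\ell$ is $\eta$-settled with probability at least $1-\delta$.*

We start with a bound that controls large weights. Let $\omega_x=\sum_{\pi(v)=x}(1+w_v^2)$.

**Proposition 2.2.** *There is $C_0=C_0(M)$ such that, for every column $x$ and every $j\ge1$, the following holds with probability at least $1-e^{-j}$. Every connected set $U\ni x$ of at least $j$ columns satisfies $\sum_{y\in U}\omega_y\le C_0|U|$.*

*Proof.* The $\omega_y$ are independent, and $\mathbb E e^{7\omega_y/C_0}\le2$ if $C_0$ is large enough. A given set of $i$ columns thus violates the bound with probability at most $2^ie^{-7i}$. At most $64^i$ connected sets of size $i$ contain $x$, since each is traced by a walk of fewer than $2i$ steps. Finally, $\sum_{i\ge j}(128e^{-7})^i\le e^{-j}$. ∎

#### 2.1.1 Flows on the undecided set

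The divergence $\operatorname{div}z(v)$ is the outflow at $v$ minus the inflow. We use two standard facts.

- *Gale's theorem* [13]. A nonnegative flow with prescribed divergences summing to zero exists if and only if every node set with no leaving arc has total divergence at most zero.
- *Conformal decomposition.* A signed arc vector is a sum of cycles, and of simple paths from nodes of positive divergence to nodes of negative divergence, that use each arc only in the direction of its sign.

For $U\subseteq S$, a *flow on $U$* is a nonnegative vector $z$ with $\operatorname{div}z=w$ on $D\cap U$. It is indexed by the arcs that have both ends in $\bar D$ and at least one end in $D\cap U$.

**Proposition 2.3.**

*(a) A flow on $S$ exists.*

*(b) If $v\in D$ is at distance more than $M$ from $\mathbb Z^2\setminus S$, then every flow on $S$ satisfies*
$$\sum_{e\ni v}z_e\le Y_v:=1+2\sum\{|w_u|:\ u\in D\text{ within distance }M\text{ of }v\}.$$

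*(c) Almost surely, every connected component of $\bar D$ contains a node outside $S$.*

*Proof.* Let $B\subseteq D$. If no arc of $\bar D$ leaves $B$, then $P^-\cup B$ is a closure, so $w(B)\le0$. If no arc of $\bar D$ enters $B$, then $P^+\setminus B$ is a closure, so $w(B)\ge0$. These are Gale's conditions once the nodes outside $S$ are contracted to a single node. This proves (a).

They also show that a component contained in $S$ has weight exactly zero. For any fixed nonempty node set this has probability zero, which proves (c).

For (b), let $B$ consist of $v$ and the nodes with a directed path to $v$ in $\bar D$. These nodes are within distance $M$ of $v$, so $B\subseteq D$. No arc of $\bar D$ enters $B$, and every arc out of $v$ leaves $B$. Hence the outflow at $v$ is at most $w(B)$, and the inflow is at most $w(B)-w_v$. ∎

We now change the weights. The next proposition shows that little flow can pass through the nodes that thereby leave $D$.

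**Proposition 2.4.** *Let $f$ be supported in $S$, with $f\ge0$ or $f\le0$. Let $B=D(S;w)\setminus D(S;w+f)$. Every flow on $S$ for $w$ has total value $|w(B)|$ on the arcs with exactly one end in $B$, and*
$$|w(B)|\le\int_0^1\big|f\big(D(S;w+tf)\big)\big|\,dt.$$

*Proof.* Complementing closures, reversing arcs and negating weights exchanges the two cases, so assume $f\ge0$. Primes refer to $w'=w+f$, and weights are counted in $S$ only.

We have $B=\bar D\cap P'^-$. No arc of $\bar D$ leaves this set, so the flow entering it is $-w(B)$. This is the first claim.

Next, $P^-\cup B=P^+\cap P'^-$. The closure $P^+\cup P'^-$ has $w'$-weight at most $F'^+$. Therefore
$$F^-+w(B)=w(P^+)+w(P'^-)-w(P^+\cup P'^-)\ge F^++F'^--F'^+.$$
Thus $-w(B)\le(F'^+-F^+)-(F'^--F^-)$. The functions $t\mapsto F^\pm(w+tf)$ are piecewise linear, with derivatives $f(P^\pm(S;w+tf))$. Integrating gives the bound. ∎

To control the nodes that stay in $D$, define
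$$\langle z,z'\rangle_U=\sum_{v\in D\cap U}\ \sum_{e\ni v}z_ez'_e,\qquad \mathcal E(U)=\min\{\|z\|_U^2:\ z\text{ is a flow on }U\}.$$
A flow on $U$ restricts to a flow on any subset of $U$, so $\mathcal E$ is superadditive over disjoint sets.

Let $Q\subseteq S$ be a square of side $R=Ks$, where $4$ divides $K$. Divide it into $K^2$ squares $q$ of side $s$, and put
$$\Delta(Q)=\mathcal E(Q)-\sum_q\mathcal E(q)\ge0.$$
The *core* $Q^\circ$ is the concentric square of side $R/2$.

**Proposition 2.5.** *Let $w'\ge w$, with $w'-w\ge\tau>0$ on $Q$, and let primes refer to $w'$. Then $A=D\cap D'\cap Q$ satisfies*
$$\tau R\,|A\cap Q^\circ|\le C|A|^{1/2}\Big(\Delta(Q)+\Delta'(Q)+K^{-2}\big(\mathcal E(Q)+\mathcal E'(Q)\big)\Big)^{1/2}.$$

*Proof.* Let $z$ and $z'$ attain $\mathcal E(Q)$ and $\mathcal E'(Q)$. Let $\bar A=\bar D\cap\bar D'=P^+\setminus P'^-$. Define $\zeta=z'-z$ on the arcs with both ends in $\bar A$ and at least one end in $A$, and $\zeta=0$ elsewhere.

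*The divergence of $\zeta$.* Take $v\in A$. Nodes of $\bar D\setminus\bar A$ lie in $P'^-$, so they have no arc into $v$. Hence the restriction of $z$ to $\bar A$ has divergence at most $w_v$ at $v$. Nodes of $\bar D'\setminus\bar A$ lie outside $P^+$, so they receive no arc from $v$. Hence the restriction of $z'$ has divergence at least $w'_v$. Consequently
$$d_v:=\operatorname{div}\zeta(v)\ge\tau\qquad\forall v\in A.$$

*Circulations are small.* Fix a small square $q$. Keep the arcs meeting $A\cap q$, and contract the nodes outside $q$ to one node. Decompose $\zeta$ conformally into a circulation $\gamma^q$ and paths to the contracted node. The paths starting at $v$ have total value $d_v$.

On the support of $\gamma^q$, the vectors $z+\gamma^q/2$ and $z'-\gamma^q/2$ lie between $z$ and $z'$. They are therefore flows on $q$ for $w$ and $w'$, respectively. The two inner products agree on arcs of $\bar A$, since both weight an arc by its number of ends in $q$. Also, $\langle\zeta,\gamma^q\rangle_q\ge\|\gamma^q\|_q^2$ by conformality. Expanding the squares, with each norm taken for its own weights, gives
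$$\mathcal E(q)+\mathcal E'(q)\le\|z\|_q^2+\|z'\|_q^2-\tfrac12\|\gamma^q\|_q^2.$$
Summing over $q$, we get
$$\sum_q\|\gamma^q\|_q^2\le2\big(\Delta(Q)+\Delta'(Q)\big).\tag{3}$$

*Summation by parts.* For a node $v$ in $Q$, let $\psi_v$ be its distance to the outermost layer of columns of $Q$. Put $\psi=0$ outside $Q$. For an arc $e=(u,v)$ write $\nabla\psi_e=\psi_u-\psi_v$, and define $\nabla\psi^2$ likewise. Then $|\nabla\psi|\le1$ and $|\nabla\psi^2|\le R$, and both vanish on arcs with only one end in $Q$. Hence
$$\sum_{v\in A}\psi_v^2d_v=\tfrac12\sum_q\langle\zeta,\nabla\psi^2\rangle_q.$$

Consider a unit path in the decomposition for $q$ that starts at $v$ and exits $q$ by a step from $u$ to $u'$. Both $u$ and $u'$ are within distance $s$ of $v$. The path therefore contributes $\psi_v^2-(\psi_u^2+\psi_{u'}^2)/2\le2s\psi_v$ to the right-hand side. It follows that
$$\sum_{v\in A}\psi_v^2d_v\le R\sum_q\langle|\gamma^q|,1\rangle_q+2s\sum_{v\in A}\psi_vd_v\le R\sum_q\langle|\gamma^q|,1\rangle_q+2s\langle|\zeta|,1\rangle_Q.$$

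The left-hand side is at least $\tau(R/4)^2|A\cap Q^\circ|$. On the right, each node meets at most $9M$ arcs. We conclude by the Cauchy–Schwarz inequality, using (3) and $\|\zeta\|_Q^2\le2\mathcal E(Q)+2\mathcal E'(Q)$. ∎

#### 2.1.2 Extension to an annulus

Let $I$ be a square of side $\ell>2M$. Put $\Lambda=I[7\ell]$, $S=\Lambda\setminus I$ and $O=\mathbb Z^2\setminus\Lambda$. Unless stated otherwise, $D$ now refers to the annulus $S$.

For signs $i,o$, let $F^{io}$ be the maximum of $w(X\cap S)$ over closures that contain all ($+$) or none ($-$) of the nodes in $I$ and in $O$, respectively. All four problems are feasible, because directed paths are too short to cross $S$. The *surface tension* is
$$\Theta=F^{++}+F^{--}-F^{+-}-F^{-+}.$$
Part (a) of the next proposition is the argument of [2].

**Proposition 2.6.**

*(a) We have $\Theta\ge0$ and $\mathbb E|D(\Lambda)\cap I|\le M\ell\,\mathbb E\Theta$.*

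*(b) There are two flows on $S$ whose difference has a conformal decomposition containing paths from $I$ to $O$ of total value $\Theta$.*

*Proof.* (a) Add $t$ to $g_x$ for every $x\in I$, and let $D_t$ be the resulting undecided set of $\Lambda$. The difference $F^+-F^-$ for $\Lambda$ has derivative $\sum_{v\in D_t\cap I}\sigma_v$ in $t$. For very negative $t$, both optimal closures avoid $I$, and the difference is $F^{-+}-F^{--}$. For very large $t$, both contain all nodes in $I$, and it is $F^{++}-F^{+-}$. Thus
$$\Theta=\int_{\mathbb R}\sum_{v\in D_t\cap I}\sigma_v\,dt.$$
The average of $g$ over $I$ has density at most $\ell$ and is independent of the remaining Gaussian coordinates. Integrating over it and using $\sigma_v\ge1/M$ gives (a).

(b) Contract the nodes in $I$ to one node and those in $O$ to another. Prescribe divergences $\Phi$ and $-\Phi-w(D)$ at these two nodes, and $w$ on $D$. Gale's condition holds for sets containing both or neither of them, as in Proposition 2.3.

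Let $X$ have no leaving arc and contain exactly one of them. Then $P^-\cup X$ is a closure. If $X$ contains $I$, then $w(X\cap S)\le F^{+-}-F^{--}$. If $X$ contains $O$, then $w(X\cap S)\le F^{-+}-F^{--}$. Since $w(D)=F^{++}-F^{--}$, all conditions hold whenever
$$F^{-+}-F^{++}\le\Phi\le F^{--}-F^{+-}.$$
This interval has length $\Theta$. Take flows for its two endpoints. ∎

Let $\Omega=I[5\ell]\setminus I[2\ell]$ and $\bar Y=\mathbb E\sum_{v\in D\cap\Omega}Y_v^2$. A direct bound on the flow across $\Omega$ would give $\ell\,\mathbb E\Theta\le C\bar Y$. The key step is that the constant can be made arbitrarily small.

**Proposition 2.7.** *For every $\varepsilon\in(0,1]$ there is $\ell_0(\varepsilon,M)$ such that $\ell\,\mathbb E\Theta\le C\varepsilon\bar Y$ for all $\ell\ge\ell_0$.*

*Proof.* Let $K\ge\varepsilon^{-3}$ be a multiple of $4$, and let $\ell\ge K^{K^2}$.

*Choosing a scale.* Define
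$$e(R)=R^{-2}\sum_Q\mathbb E\,\mathcal E(Q\cap\Omega),$$
where the sum is over all squares of side $R$ in $\mathbb Z^2$. Each column lies in $R^2$ of them, so Proposition 2.3 gives $0\le e(R)\le\bar Y$. Hence some $R=K^j$, with $1\le j\le K^2$, satisfies $e(R)-e(R/K)\le\bar Y/K^2$.

Fix this $R$, and let $\mathcal Q$ be the set of squares of side $R$ contained in $\Omega$. Every square of side $R/K$ occurs in the subdivision of exactly $K^2$ squares of side $R$. By superadditivity,
$$R^{-2}\sum_{Q\in\mathcal Q}\mathbb E\big[\Delta(Q)+K^{-2}\mathcal E(Q)\big]\le2\bar Y/K^2.\tag{4}$$

*Shifting the noise toward its mean.* For $Q\in\mathcal Q$, the variable $g_Q=R^{-1}\sum_{x\in Q}g_x$ is standard normal. For $0\le t\le\varepsilon$, obtain $w^{Q,t}$ by subtracting $t\operatorname{sign}(g_Q)/R$ from every $g_x$ with $x\in Q$. This replaces $g_Q$ by $g_Q-t\operatorname{sign}(g_Q)$ and leaves the orthogonal coordinates unchanged. If $\varphi$ is the standard normal density, the new variable has density
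$$\varphi(y+t)\mathbf 1_{y>-t}+\varphi(y-t)\mathbf 1_{y<t}\le2e^{t^2/2}\varphi(y)\le4\varphi(y).$$
So the expectation of any nonnegative function of $w^{Q,t}$ is at most four times its expectation at $w$.

Put
$$B_Q=D\setminus D(S;w^{Q,\varepsilon}),\qquad A_Q=D\cap D(S;w^{Q,\varepsilon})\cap Q^\circ.$$
Proposition 2.4 gives $R\,\mathbb E|w(B_Q)|\le4M\varepsilon\,\mathbb E|D\cap Q|$. Since $Y_v\ge1$,
$$R^{-2}\sum_{Q\in\mathcal Q}R\,\mathbb E|w(B_Q)|\le C\varepsilon\bar Y.\tag{5}$$

Next, apply Proposition 2.5 to $w$ and $w^{Q,\varepsilon}$, in whichever order is increasing, with $\tau=\varepsilon/(MR)$. Take expectations, sum over $Q$, and use the Cauchy–Schwarz inequality and (4). This gives
$$R^{-2}\sum_{Q\in\mathcal Q}\mathbb E|A_Q|\le\frac{C\bar Y}{\varepsilon K}\le C\varepsilon^2\bar Y.$$
A second application of the Cauchy–Schwarz inequality yields
$$R^{-2}\sum_{Q\in\mathcal Q}\mathbb E\sum_{v\in A_Q}Y_v\le C\varepsilon\bar Y.\tag{6}$$

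*Charging the paths.* Take the paths of Proposition 2.6(b). On each path, mark one node at each distance $3\ell+1,\dots,4\ell$ from $I$. Every marked node lies in the core of $R^2/4$ squares $Q\in\mathcal Q$, and for each of these it belongs to $B_Q$ or to $A_Q$.

A path has at most $R$ marked nodes in one square. The paths meeting $B_Q$ have total value at most $2|w(B_Q)|$, by Proposition 2.4. Those through a node $v\in D\cap\Omega$ have total value at most $2Y_v$. Counting triples (path, marked node, square), weighted by the value of the path, we obtain
$$\Theta\,\ell\,\frac{R^2}{4}\le\sum_{Q\in\mathcal Q}\Big(2R\,|w(B_Q)|+2\sum_{v\in A_Q}Y_v\Big).$$
Now (5) and (6) complete the proof. ∎

#### 2.1.3 Combining the estimates

*Proof of Theorem 2.1.* For $\ell$ a power of $8$, let $N(\ell)\le M\ell^2$ be the supremum of $\mathbb E|D(I[7\ell])\cap I|$ over all $M$-models and all squares $I$ of side $\ell$.

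We first bound $\bar Y$. Let $\Omega'=I[6\ell]\setminus I[\ell]$. By the definition of $Y_v$,
$$\sum_{v\in D\cap\Omega}Y_v^2\le C\sum_{x\in\pi(D)\cap\Omega[M]}\omega_x.$$
By Proposition 2.3(c), each column in the last sum lies in a component of $\pi(D)\cap\Omega'$ with at least $\ell/2$ columns. By Proposition 2.2, the sum is therefore at most $C|D\cap\Omega'|$, except on an event of probability at most $C\ell^2e^{-\ell/2}$. On that event we use the Cauchy–Schwarz inequality and $\mathbb E(\sum_{x\in\Omega'}\omega_x)^2\le C\ell^4$. Thus
$$\bar Y\le C\,\mathbb E|D\cap\Omega'|+C\ell^3e^{-\ell/4}.$$

The set $\Omega'$ is a union of at most $104^2$ squares $I'$ of side $\ell/8$, each with $I'[7\ell/8]\subseteq S$. By (2), $\mathbb E|D\cap\Omega'|\le104^2N(\ell/8)$. Propositions 2.6(a) and 2.7 now give
$$N(\ell)\le C\varepsilon\big(N(\ell/8)+\ell^3e^{-\ell/4}\big)\qquad\text{for }\ell\ge\ell_0(\varepsilon,M).$$
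Choosing $\varepsilon$ with $C\varepsilon\le1/2$ shows that $N(\ell)\to0$. Fix $\ell$ with $N(\ell)\le\delta/2$.

It remains to allow for $\eta$. Increasing all weights in $\Lambda$ by $\eta$ is dominated by increasing $g$ by $M\eta$ on the $(15\ell)^2$ columns of $\Lambda$. This changes the law of $g$ by at most $15\ell M\eta$ in total variation. By monotonicity, a given node lies in $P^+(\Lambda;w+\eta)\setminus P^+(\Lambda;w)$ with at most this probability. The same holds for $P^-(\Lambda;w)\setminus P^-(\Lambda;w-\eta)$. So $I$ fails to be $\eta$-settled with probability at most $\delta/2+30M^2\ell^3\eta$. This is at most $\delta$ for small $\eta$. ∎

Lagrange multipliers depend on the noise, so we need a version that is uniform in them. Partition $\mathbb Z^2$ into *tiles* of side $\ell$, and call two tiles adjacent if they contain adjacent columns. For weights $w$, let $P_{\rm hi}$ be the largest maximum-weight closure for $w+\eta$. Let $P_{\rm lo}$ be the smallest one for $w-\eta$. A tile is *rigid* for $w$ if $P_{\rm hi}$ and $P_{\rm lo}$ agree on it. All maximum-weight closures for $w$ coincide with them on rigid tiles.

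**Corollary 2.8.** *Let $w^\mu=w^0-G^{\mathsf T}\mu$, where $G$ has $m$ rows and entries in $[-M,M]$, and $\mu$ ranges over a fixed bounded set. Suppose that each $w^\mu$ is an $M$-model whose nodes lie in a plan of $n$ columns. For every $\theta\in(0,1)$ there are constants $\ell,\eta,C_\theta$ such that the following holds with high probability, for all $\mu$ simultaneously. In every connected set of at least $C_\theta\log n$ tiles that meets the plan, the fraction of tiles not rigid for $w^\mu$ is less than $\theta$.*

*Proof.* Take $\ell$ and $2\eta$ from Theorem 2.1, for a value of $\delta$ to be chosen. Fix $\mu_0$. Tiles whose indices agree modulo $15$ are $2\eta$-settled for $w^{\mu_0}$ independently. So a given set of $i$ tiles has at least $\theta i$ unsettled tiles with probability at most $2^i\delta^{\theta i/225}$.

Choose $\delta$ so that $128\,\delta^{\theta/225}\le e^{-2}$. As in Proposition 2.2, with high probability no connected set of at least $C_\theta\log n$ tiles meeting the plan has that many unsettled tiles.

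By (2) and monotonicity, a tile that is $2\eta$-settled for $w^{\mu_0}$ is rigid for every $w^\mu$ with $\|w^\mu-w^{\mu_0}\|_\infty\le\eta$. A constant number of points $\mu_0$ therefore covers all $\mu$. ∎

### 2.2 The upper bound: Small pushbacks and almost integral vertices

#### 2.2.1 Nested pits

*Proof of Theorem 1.2.* Take the blocks as nodes, with arcs from each block to its predecessors. Let $g_x$ be the normalized sum of the $\xi_b$ in column $x$. The residuals of the $\xi_b$ after projection on $g_x$ are independent of $g_x$. Hence $p-\lambda q$ is an $M$-model, with one $M$ for all $\lambda$ in a bounded interval.

Every component $B$ of a pushback can be added to the smaller pit and removed from the larger one, so $p(B)=\lambda q(B)$. Almost surely, no two disjoint nonempty sets of blocks have the same ratio $p/q$. So every pushback is connected.

Let $C_0$ be the constant of Proposition 2.2 for the weights $p$. For $\lambda\le C_0+1$, apply Corollary 2.8 with $\theta=1/2$. The pushback meets only tiles that are not rigid, so it meets $O(\log n)$ tiles.

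For $\lambda>C_0+1$, we have $p(B)>C_0|B|$, and hence $\sum_{x\in\pi(B)}\omega_x>C_0|\pi(B)|$. By Proposition 2.2, with high probability every such connected set has $O(\log n)$ columns. ∎

#### 2.2.2 Extension to several periods and destinations

We write (1) as a closure problem with side constraints, following [6]. Number the pairs $(t,d)$ by $j=(t-1)k+d$. Let $y_{b,j}$ be the sum of the variables of block $b$ with index at most $j$. This is an invertible integral change of variables.

Create a node $(b,j)$ for each variable. Add arcs $(b,j)\to(b,j+1)$, and arcs $(b,tk)\to(a,tk)$ for $(a,b)\in\mathcal A$. The relaxation becomes
$$LP(c)=\max\{w^0\cdot y:\ y\in\mathcal P,\ Gy\le c\},\qquad \mathcal P=\{y\in[0,1]^V:\ y_u\le y_v\text{ for all arcs }(u,v)\}.$$
Schedules correspond to closures $X$ with $G\mathbf 1_X\le c$. The matrix $G$ has integer entries in $[-2H,2H]$. The weight $w^0_{b,j}$ is the discounted profit of option $j$ minus that of option $j+1$, where option $Tk+1$ has profit zero.

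For a nonempty column $x$, define the standard normal variable
$$g_x=\nu_x^{-1}\sum_{b\text{ in }x}\sum_d\beta^{d/k}\xi_b^d,$$
where $\nu_x$ is the normalizing constant. Each $\xi_b^d$ equals $\beta^{d/k}g_x/\nu_x$ plus a Gaussian residual independent of $g_x$. The coefficient of $g_x$ in the discounted profit of option $j$ is thus $\sigma\beta^{1+j/k}/\nu_x$. This is positive and strictly decreasing in $j$, so the coefficient of $g_x$ in every $w^0_{b,j}$ lies between two positive constants. It follows that $w^\mu=w^0-G^{\mathsf T}\mu$ is an $M$-model, with one $M$ for all $\mu$ in a bounded set.

From now on we work on the intersection of two events, each of high probability:

- The bound of Proposition 2.2 holds for $w^0$, with its constant $C_0$, on every connected set of at least $C\log n$ columns meeting the plan. Here $C$ is a large constant.
- Corollary 2.8 holds with $\theta=1/2$ for all $\mu\ge0$ with $\|\mu\|_1\le4HC_0$.

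We also assume that $n$ is large. The first event then gives $\sum_v|w_v^0|\le C_0n$.

**Proposition 2.9.** *Let $\|c'-c\|_\infty\le n/(2H)$. Let $y$ be an optimal vertex for $LP(c')$, and let $\mu\ge0$ be optimal multipliers of the side constraints. Then $\|\mu\|_1\le4HC_0$. The fractional nodes of $y$ form at most $m$ connected components. Their number and their total absolute $w^0$-weight are $O(\log n)$.*

*Proof.* Evaluating the Lagrangian at the point given by (A3), we get
$$C_0n\ge LP(c')=\max_{y'\in\mathcal P}\big[w^0\cdot y'+\mu\cdot(c'-Gy')\big]\ge-C_0n+\|\mu\|_1\frac n{2H}.$$
This bounds $\mu$.

The point $y$ maximizes $w^\mu$ over $\mathcal P$. It is an average of its level sets $\{v:y_v\ge t\}$, $0<t\le1$, so these are maximum-weight closures for $w^\mu$. Hence no fractional node lies in a rigid tile. Each component of fractional nodes therefore meets $O(\log n)$ tiles.

Suppose there were more than $m$ components. Then some nonzero combination $u$ of their indicator vectors would satisfy $Gu=0$. Every arc between a fractional and an integral node is slack, so $y\pm tu$ would be feasible for small $t>0$. This is impossible at a vertex.

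Finally, each component lies in a connected set of $\Theta(\log n)$ columns. On this set, Proposition 2.2 bounds the total absolute weight by $O(\log n)$. ∎

### 2.3 A first lower bound: Rounding down

*Proof of Theorem 1.1(a).* The claim about fractional variables is Proposition 2.9 with $c'=c$.

Let $C_1\log n$ be the bound on the number of fractional nodes in that proposition. Obtain $c'$ by subtracting $2HC_1\log n$ from every entry of $c$. Let $y$ be an optimal vertex for $LP(c')$, with multipliers $\mu$.

The set $X=\{v:y_v=1\}$ is a closure. Passing from $y$ to $\mathbf 1_X$ changes each row of $Gy$ by at most $2HC_1\log n$, so $X$ is a feasible schedule. Its value is at least $LP(c')-O(\log n)$. By duality,
$$LP(c)\le LP(c')+\mu\cdot(c-c')=LP(c')+O(\log n).$$
Hence $LP-OPT=O(\log n)$. ∎

### 2.4 Closing the gap: An exact search near the LP solution

Fix an optimal vertex $y^*$ for $LP(c)$, with multipliers $\mu$, and put $X_0=\{v:y^*_v=1\}$. Rigidity now refers to $w=w^\mu$. Let $X^*$ be an optimal schedule minimizing $|X^*\triangle X_0|$. We call the nodes of $X^*\triangle X_0$ *deviations*.

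#### 2.4.1 There are few deviations

**Proposition 2.10.** *At most $2(LP-OPT)/\eta=O(\log n)$ deviations lie in rigid tiles.*

*Proof.* Let $F=LP-\mu\cdot c$ be the maximum $w$-weight of a closure. Since $X^*$ is feasible, $w(X^*)\ge F-(LP-OPT)$.

The set $X^*\cup P_{\rm hi}$ is a closure, so the optimality of $P_{\rm hi}$ gives $(w+\eta)(X^*\setminus P_{\rm hi})\le0$. Therefore
$$w(X^*)=w(X^*\cap P_{\rm hi})+w(X^*\setminus P_{\rm hi})\le F-\eta\,|X^*\setminus P_{\rm hi}|.$$
Symmetrically, $w(X^*)\le F-\eta\,|P_{\rm lo}\setminus X^*|$. On rigid tiles, $P_{\rm lo}=X_0=P_{\rm hi}$. ∎

The next argument adapts the proximity proof of Eisenbrand and Weismantel [12], with connected components in place of single variables. It uses the Steinitz lemma [14]: vectors of norm at most $a$ in $\mathbb R^m$ that sum to zero can be ordered so that all partial sums have norm at most $ma$.

*Proof of Theorem 1.1(b).* Split $\mathbf 1_{X^*}-y^*$ into vectors $u_i$, one for each connected component of its support.

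The tiles met by one component form a connected set, and by Proposition 2.10 only $O(\log n)$ of them are rigid. By Corollary 2.8, the component has $O(\log n)$ nodes. Thus $r_i=Gu_i$ satisfies $\|r_i\|_\infty=O(\log n)$. By Proposition 2.9, all but at most $m$ of the $u_i$ are integral. Let $r=\sum_ir_i$.

We claim that no nonempty family $J$ of integral components has $\sum_{i\in J}r_i$ coordinatewise between $0$ and $r$. Suppose one does, and put $u_J=\sum_{i\in J}u_i$. No arc joins different components, so $y^*+u_J$ and $\mathbf 1_{X^*}-u_J$ both lie in $\mathcal P$. Their images under $G$ lie between $Gy^*$ and $G\mathbf 1_{X^*}$, so both points are feasible. The optimality of $y^*$ gives $w^0\cdot u_J\le0$. Then $\mathbf 1_{X^*}-u_J$ is an optimal schedule closer to $X_0$, a contradiction.

Round $r$ toward zero to an integer vector $\hat r$. Form a multiset consisting of:

- the vectors $r_i$ of the integral components;
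- $\|\hat r\|_1$ signed unit vectors summing to $-\hat r$;
- one integer vector $r_0$ that makes the total zero.

Since at most $m$ components are not integral, $\|r_0\|_\infty=O(\log n)$. So all members have norm at most some $a=O(\log n)$.

Partition the multiset into minimal parts with sum zero. By the claim, a part that does not contain $r_0$ contains no $r_i$. Hence all the integral components belong to a single part. In a Steinitz ordering of this part, the partial sums are distinct by minimality. The part therefore has at most $(2ma+1)^m$ members.

There are thus $O(\log^mn)$ components, each with $O(\log n)$ nodes. ∎

#### 2.4.2 The algorithm

Let $\kappa=O(\log n)$ be an integer upper bound for the count in Proposition 2.10. Choose $L=O(\log n)$ with $L\ge\max\{2\kappa+2,\ C_{1/2}\log n\}$. Divide the tiles meeting the plan into horizontal *bands* of $L$ rows, of which the last may be incomplete. Put $h=2L\ell=\Theta(\log n)$.

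In each complete band, give every tile a *level*. This is the least number of rigid tiles on a path within the band from the bottom row to that tile, ends included. For $1\le i\le\kappa+1$, let $Z_i$ be the set of rigid tiles of level $i$, over all complete bands. We use these sets as the layers in Baker's shifting technique [4].

**Proposition 2.11.** *Some $Z_i$ contains no deviation. For every $i$, each connected component of the tiles meeting the plan and not in $Z_i$ has height at most $h$.*

*Proof.* The sets $Z_i$ are disjoint and consist of rigid tiles, so one of them avoids all deviations.

A simple path crossing a band from bottom to top has at least $L$ tiles, and more than half of them are rigid. Hence all levels in the top row are at least $\kappa+1$. Along any crossing path, the level increases by at most one per step, and only on entering a rigid tile. The first tile has level one if it is rigid, and zero otherwise. So the path meets every $Z_i$.

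A connected set avoiding $Z_i$ thus crosses no complete band, and lies in two consecutive bands. ∎

Choose a constant $\theta\in(0,1)$ so small that
$$(eM/\theta)^{2\theta h}\,2^{2M\theta h}\le n^{\rho/2}.\tag{7}$$
This is possible because $h=O(\log n)$, with a constant that does not depend on $\theta$.

**Proposition 2.12.** *With high probability, every rectangle of width $\lceil\theta h\rceil$ and height $h$ contains a vertical line of columns with fewer than $\theta h$ deviations.*

*Proof.* Apply Corollary 2.8 a second time, with the fraction $\theta/(4M)$. This gives a new constant tile size and a new constant $\eta$, for which Proposition 2.10 also holds.

Consider a rectangle that meets the plan. For large $n$, the new tiles meeting it form a connected set of $\Theta(\log^2n)$ tiles, with total area at most $2\theta h^2$. Those that are not rigid hold at most $\theta^2h^2/2$ nodes. The rigid ones hold $O(\log n)$ deviations. So the rectangle contains fewer than $\theta^2h^2$ deviations, and one of its vertical lines has fewer than $\theta h$. ∎

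Fix $i$, and call each component in Proposition 2.11 a *group*. A *slice* is the set of nodes of a group with a given first coordinate, so it has at most $Mh$ nodes. We add an empty slice at each end of a group. A $0$–$1$ assignment to a slice is *light* if it differs from $X_0$ on fewer than $\theta h$ nodes. A slice has at most $(eM/\theta)^{\theta h}$ light assignments.

The *load* of a partial assignment is the change in $Gy$ that it causes relative to $X_0$. By Theorem 1.1(b), every restriction of $X^*$ has its load in a box $\mathcal L\subset\mathbb Z^m$ of side $O(\log^{m+1}n)$, which can be fixed in advance.

---

**Algorithm 1:** Exact search near the LP solution

1. Solve the relaxation, obtaining $y^*$, $\mu$ and $X_0$. Compute $P_{\rm hi}$, $P_{\rm lo}$, the rigid tiles and the sets $Z_i$.
2. For each $i=1,\dots,\kappa+1$, fix the nodes in $Z_i$ to their values in $X_0$, and run the following dynamic program.
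   - Process the groups one after another, each from left to right, carrying the accumulated load.
   - A state consists of a slice, a light assignment to it, and an accumulated load in $\mathcal L$. Store the best partial assignment reaching that state and respecting all arcs among assigned and fixed nodes.
   - A transition advances by at most $\lceil\theta h\rceil$ slices, to another light assignment. For each load, find the best assignment to the nodes in between by scanning them one horizontal row at a time.
3. Among the complete assignments that satisfy the side constraints, return one of largest value.

---

*Proof of Theorem 1.1(c).* Arcs join only equal or consecutive slices, and equal or consecutive rows. No arc joins different groups. Hence the dynamic program checks every arc, and each assignment considered in step 3 is a feasible schedule.

Take $i$ such that $Z_i$ contains no deviation. By Proposition 2.12, $X^*$ is light on at least one of any $\lceil\theta h\rceil$ consecutive slices of a group. Its partial loads lie in $\mathcal L$. So $X^*$ corresponds to a sequence of states and transitions, and the algorithm returns a schedule of value $OPT$.

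For the running time, the levels are shortest-path distances with lengths $0$ and $1$, and take linear time to compute. There are $O(\log n)$ values of $i$, and $O(n)$ slices for each. From one slice, a transition is specified by its length and by two light assignments. A row between its two slices has at most $M\theta h$ nodes, so each step of the scan examines at most $2^{2M\theta h}$ pairs of row assignments. The loads and the number of rows contribute a polylogarithmic factor. By (7), the total is $n^{1+\rho/2}\log^{O(1)}n=O(n^{1+\rho})$. ∎

## 3 Additional Observations

Without noise, the conclusion of Theorem 1.2 fails, and so does that of Theorem 1.1(c) unless P = NP.

**A flat seam is a single pushback.** Take an $s\times s$ layer of ore blocks of profit $1$, with $s\ge5$. Cover it with an $(s+2)\times(s+2)$ layer of waste blocks of profit $-1/2$. Each ore block requires the nine blocks above it, and all tonnages are one.

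By the Brunn–Minkowski inequality, a pit with $u$ ore blocks contains at least $(\sqrt u+2)^2$ waste blocks. So the whole mine is the unique pit of largest profit per ton, and this profit is positive. The only nested pits are the empty pit and the whole mine.

**The class of instances is NP-hard.**

**Proposition 3.1.** *With $\sigma=0$, problem (1) is NP-hard under (A1)–(A3), for $T=k=m=1$ and an absolute constant $H$.*

*Proof.* We reduce from minimum bisection in cubic graphs [7]. Let the graph have vertices $1,\dots,N$, and use an $N\times N$ plan.

Place a *vertex block* in column $(i,i)$ for each vertex $i$. Route each edge $ij$, with $i<j$, from $(i,i)$ horizontally to $(j,i)$ and then vertically to $(j,j)$. Give it a *wire block* in each intermediate column. For every two consecutive blocks on a route, add a *link block* of profit $1$ that requires both, and subtract $1/2$ from the profit of each. Add $2$ to the profit of every vertex block. Finally, put an isolated *filler* of profit $4$ in every column.

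Vertex blocks and fillers use one unit of the resource, and the capacity is $n+N/2$. Each column is visited by at most six routes, so (A1) holds. The empty schedule gives (A3), and dividing the profits by $4$ puts them in $[-1,1]$.

A link is taken whenever possible. Together with its two charges, it then contributes $-1/2$ if exactly one of its predecessors is mined, and zero otherwise. So a set $U$ of vertex blocks, optimally completed by wires and links, is worth $2|U|-\tfrac12\operatorname{cut}(U)$.

Adding a vertex to $U$ gains between $1/2$ and $7/2$. An optimal schedule therefore takes all fillers and exactly $N/2$ vertex blocks, and these form a minimum bisection. ∎

This reduction uses the freedom in (A1) to choose the local precedence arcs. It does not use a regular slope pattern.

## 4 Final Remarks

For mines of bounded depth with noisy profits, the three questions of the introduction have a common answer. The decision on most blocks is local and stable. As a result, pushbacks are small, the relaxation is almost integral, and the integer program takes little more work than its relaxation. The two-dimensional plan is used in Proposition 2.7: shifting the noise by $\varepsilon/R$ on $R^2$ columns changes its law only by a bounded factor.

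The constants are very large. The proof passes through squares of side $K^{K^2}$, where $K$ grows with the depth, the horizon and $1/\sigma$. The theorems thus give no numerical guarantee for the mines studied in [8], and we do not claim that Algorithm 1 is practical. They also do not cover mines whose depth grows with their width, and Theorem 1.1 does not cover a horizon that grows with $n$.

A natural next step is to find out how fast the depth and the horizon may grow before the conclusions fail. Another is to replace independent noise by the spatially correlated errors of geostatistical models.
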